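# Optimal Scale-free Collaborative Protocol Design for Noisy Homogeneous Discrete-time Multi-agent Systems: Exact Synchronization Cost and Thresholds for Unstable Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the least quadratic synchronization cost that any protocol, linear or not, can achieve on a fixed rooted directed network. The agents are identical, linear, stabilizable and detectable, and are driven by independent Gaussian noise of full rank. Each measures one weighted sum of relative outputs without error. Messages have unrestricted size and cross one edge per step.

The optimum is a weighted sum of the optimal costs of a single agent with delayed measurements, with weights that depend only on the graph. One scale-free protocol attains it for regulated synchronization, and for leaderless synchronization on strongly connected graphs. This protocol needs distinct labels and a memory that grows with the network. In these settings we obtain a necessary and sufficient condition for a cost bound independent of network size, and sharp thresholds for exponentially unstable agents.

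## 1 Introduction

A synchronization protocol for a multi-agent system (MAS) is most useful when it can be designed once and deployed on a network of any size. For this to work in practice, its accuracy under noise must also survive the growth of the network.

For discrete-time agents, the noise-free theory distinguishes two classes. Neutrally stable agents can be synchronized on every graph with a directed spanning tree [2], [3]. Nojavanzadeh, Liu, Saberi and Stoorvogel [1] extended this to agents with all eigenvalues in the closed unit disc, by letting neighbors exchange protocol variables. For exponentially unstable agents, the classical conditions involve the Laplacian spectrum [3], [4]. The failure of fixed linear protocols as the spectral gap closes is studied in [5].

For continuous-time agents with disturbances, scale-free designs are given in [6], where the tuning needed for a given accuracy depends on the graph, and in [7], where the disagreement between neighbors is bounded. The growth of the variance with network size is known for integrators on lattices under static feedback [8] and under feedback with one controller state [9]. Reference [10] gives the exact variance of a prescribed consensus iteration. For the averaging of static data, [11] uses the average over a ball as a benchmark for all algorithms.

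Optimization over all protocols belongs to team theory. Linear strategies are optimal when information is partially nested [12], [13], and problems with communication delays can be reduced to finite quadratic programs [14]. A reduction to a single-agent problem was found in [15] for homogeneous agents that coordinate through their average. These works do not show how the optimum depends on a general graph when measurements are relative.

In this paper we add process noise to the non-introspective model of [1] and remove its restriction on the eigenvalues. Under Assumption 1 below, and with messages of unrestricted size, we prove the following.

- **Exact cost.** We find the optimum over all nonlinear, time-varying and graph-dependent protocols in closed form. The formula separates the agent from the network (Theorem 1).
- **No loss from scale-free design.** One protocol attains the optimum for regulated synchronization on every graph rooted in the reference, and for state synchronization on every strongly connected graph.
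- **Solvability.** On a family of such graphs, the cost can be kept bounded if and only if an explicit series is bounded (Theorem 2). For regulated synchronization, the directed chain is the exact worst case (Theorem 3).
- **Unstable agents.** State synchronization with bounded cost on arbitrarily large networks of in- and out-degree at most $\Delta\ge2$ requires $\rho(A)<\sqrt\Delta$, and this is sharp (Theorem 4). On butterfly networks the threshold is $2^{1/4}$, although their spectral gap vanishes. Another family has exponentially growing balls and admits no exponentially unstable agent (Theorem 5).

The deciding quantity is therefore neither the spectral gap nor the size of balls. It is the growth of locally harmonic functions, which we call the harmonic volume.

Unlike the protocols of [1], the optimal protocol uses distinct labels, and its memory and messages grow with the network. Heterogeneous agents and measurement noise are not treated.

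### Notations and definitions

We write $\rho(A)$ for the spectral radius, $\|\cdot\|_F$ for the Frobenius norm and $\|x\|_S^2=x^TSx$. The unit vectors of $\mathbb R^N$ are $\delta_i$, and $\mathbf 1$ is the vector of ones. For $f\in\mathbb R^N$ and vectors $s_1,\dots,s_N$, we put $\langle f,s\rangle=\sum_jf_js_j$.

A weighted graph $\mathcal G$ on $N$ nodes has an edge from $j$ to $i$ when $a_{ij}>0$, and $L$ is its Laplacian. The number of edges on a shortest path from $j$ to $i$ is $\operatorname{dist}(j,i)$, and
$$\mathcal B_i(r)=\{j:\operatorname{dist}(j,i)\le r\}.$$
The *ancestors* of $i$ are the nodes with a path to $i$, including $i$ itself. Their number is $N_i$.

The set $\mathbb G^N$ consists of the graphs with a directed spanning tree. For these, $L$ has rank $N-1$, and $\mathcal R$ denotes the set of nodes with a path to every node.

Given a node set $\mathscr C$ with indicator $\iota_i$, let $\bar L=[\bar\ell_{ij}]=L+\operatorname{diag}\{\iota_i\}$. The set $\mathbb G^N_{\mathscr C}$ consists of the graphs in which every node has an ancestor in $\mathscr C$. For these, $\bar L$ is invertible. Both facts are recalled in [1].

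## 2 Homogeneous MAS with Non-introspective Agents Subject to Noise

Consider the agents
$$x_i(k+1)=Ax_i(k)+Bu_i(k)+w_i(k),\qquad y_i(k)=Cx_i(k),\qquad i=1,\dots,N,\tag{1}$$
with arbitrary deterministic initial states, and cost weights $Q$ and $R$.

**Assumption 1.**

1. $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $C$ has full row rank.
2. The $w_i(k)$ are independent zero-mean Gaussian vectors with covariance $W>0$.
3. $Q>0$, $R\ge0$ and $R+B^TB>0$.

Let $x_r(k+1)=Ax_r(k)$ be a reference and put $e_i=x_i-x_r$. Agent $i$ measures
$$\zeta_i=\sum_ja_{ij}(y_i-y_j)+\iota_i(y_i-Cx_r)=\sum_j\bar\ell_{ij}Ce_j.\tag{2}$$
The positive normalizing factors used in [1] do not affect the results. We treat two cases together.

- **(R) Regulated state synchronization:** $\mathcal G\in\mathbb G^N_{\mathscr C}$ and $M=I$.
- **(S) State synchronization:** $\mathscr C=\emptyset$, $x_r=0$, $\mathcal G\in\mathbb G^N$, $N\ge2$ and $M=I-\mathbf 1\mathbf 1^T/N$.

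The cost is
$$\mathcal J=\limsup_{T\to\infty}\frac1{NT}\sum_{k<T}\mathbb E\left(\|e(k)\|^2_{M\otimes Q}+\|u(k)\|^2_{M\otimes R}\right).\tag{3}$$
In case (R), we also write $\mathcal J_i$ for the corresponding long-run average of $\mathbb E(\|e_i\|_Q^2+\|u_i\|_R^2)$.

In a collaborative protocol, agent $i$ also receives $\hat\zeta_i(k)=\sum_j\bar\ell_{ij}\xi_j(k)$, where $\xi_j(k)$ is a function of the protocol state of agent $j$. Information therefore crosses one edge per step. The following class contains all such protocols whose inputs have finite variance.

**Definition 1.** A protocol is *admissible* if each $u_i(k)$ is a square-integrable function of
$$\{\zeta_j(t):t+\operatorname{dist}(j,i)\le k\}$$
and of a random seed independent of the noise. These functions may depend on the graph.

A protocol is *scale-free* if all agents run one rule, driven by $\zeta_i$ and $\hat\zeta_i$ and designed from $(A,B,C,W,Q,R)$ only, and each agent starts knowing only its own distinct label.

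**Problem 1.** The **scalable optimal synchronization problem** is to find the minimum $\mathcal J^*$ of (3) over admissible protocols and, if possible, a scale-free protocol that attains it.

### 2.1 Agent and network quantities

Let $X$ and $P$ solve
$$X=A^TXA+Q-K^T\tilde RK,\qquad \tilde R=R+B^TXB,\qquad K=\tilde R^{-1}B^TXA,$$
$$P=A(I-HC)PA^T+W,\qquad H=PC^T(CPC^T)^{-1}.$$
We take the limits of the Riccati iterations started at $Q$ and $W$. These iterations are nondecreasing, and are bounded by stabilizability and detectability. Since $Q,W>0$, the Lyapunov form of the equations shows that $A-BK$ and $(I-HC)A$ are Schur stable.

Put $\Gamma=K^T\tilde RK$, $\Sigma_0=(I-HC)P$, $\Omega=P-\Sigma_0$ and $\Sigma_{r+1}=A\Sigma_rA^T+W$. Define
$$J(r)=\operatorname{tr}XW+\operatorname{tr}\Gamma\Sigma_r,\qquad\text{so that}\qquad J(r+1)-J(r)=\operatorname{tr}\Gamma A^r\Omega(A^r)^T.\tag{4}$$
This is the classical optimal cost of one agent that measures its own output with a delay of $r$ steps.

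For the network, let $\mathcal S_i(r)\subset\mathbb R^N$ be the span of the rows of $\bar L$ indexed by $\mathcal B_i(r)$, with $\mathcal S_i(-1)=\{0\}$.

**Definition 2.** The *harmonic volume* at node $i$ and radius $r$ is
$$V_i(r)=\min\{\|h\|^2:\ h_i=1,\ (\bar Lh)_j=0\text{ for all }j\in\mathcal B_i(r)\},$$
with $\min\emptyset=\infty$. For $r\ge-1$, the *delay profile* of the network is
$$\kappa_r=\frac1N\min\{\|ME\|_F^2:\ \text{row }i\text{ of }E\text{ lies in }\delta_i+\mathcal S_i(r)\text{ for all }i\}.\tag{5}$$

Problem (5) is a least-squares problem of the kind used for sparse approximate inverses [16]. Let $\pi=0$ in case (R), and let $\pi$ be the uniform probability vector on $\mathcal R$ in case (S).

**Lemma 1.** *The least squared norm in $\delta_i+\mathcal S_i(r)$ is $1/V_i(r)$. Moreover,*
$$\kappa_r=\frac1N\sum_i\frac1{V_i(r)}\ \text{ in case (R)},\qquad \kappa_r=\min_{p\in\mathbb R^N}\frac1N\sum_i\ \min_{\mu\in\delta_i+\mathcal S_i(r)}\|\mu-p\|^2\ \text{ in case (S)}.\tag{6}$$
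*For $r\ge N_i-1$ we have $\pi\in\delta_i+\mathcal S_i(r)$. The sequence $\kappa_r$ is nonincreasing, with $\kappa_{-1}=\operatorname{tr}M/N$ and $\kappa_{N-1}=0$.*

*Proof of Lemma 1.* The least squared norm equals the maximum of $h_i^2/\|h\|^2$ over $h\perp\mathcal S_i(r)$, which is $1/V_i(r)$. This gives (6) in case (R). In case (S), a matrix $E$ with rows $\mu_i$ satisfies $\|ME\|_F^2=\min_p\sum_i\|\mu_i-p\|^2$.

For $r\ge N_i-1$, the ball $\mathcal B_i(r)$ is the set of ancestors of $i$, and their rows are supported on that set. The corresponding principal submatrix of $\bar L$ is invertible in case (R). In case (S) it is the Laplacian of a graph with a spanning tree, so its rows span all zero-sum vectors on the ancestors. These include $\delta_i-\pi$. Finally, $M\mathbf 1\pi^T=0$, and the spaces $\mathcal S_i(r)$ increase with $r$. ∎

### 2.2 Protocol design

Protocol 1 keeps the architecture of [1]: an observer for the network-weighted state, followed by a feedback $u_i=-K\eta_i$. The new part is the construction of $\eta_i$. All signals are zero at negative times.

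---

**Protocol 1: Optimal scale-free collaborative protocol**

*Step 1 (local filter).* Agent $i$ computes
$$\begin{aligned}\check x_i(k)&=A\hat x_i(k-1)+B\textstyle\sum_j\bar\ell_{ij}u_j(k-1),\\ \epsilon_i(k)&=\zeta_i(k)-C\check x_i(k),\qquad \hat x_i(k)=\check x_i(k)+H\epsilon_i(k).\end{aligned}\tag{7}$$

*Step 2 (relay).* Each agent sends out its row of $\bar L$ and its values of $\hat x_i$, $\epsilon_i$ and $u_i$. It also forwards every newly received record.

In case (S), the agent of $\mathcal R$ with the smallest label computes and sends out
$$q(k)=Aq(k-1)+B\langle\pi,u(k-1)\rangle$$
as soon as the required inputs have reached it. In case (R), $q=0$.

*Step 3 (gains).* In case (R), put $\pi_r=0$. In case (S), for $r<|\mathcal R|$, let $\pi_r$ be the least-norm minimizer $p$ in (6) for the subgraph on $\mathcal R$, extended by zeros. For larger $r$, put $\pi_r=\pi$. Until an agent has the rows of all its ancestors, it uses $\pi_r=0$.

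Let $\mu_{i,r}$ be the point of $\delta_i+\mathcal S_i(r)$ nearest to $\pi_r$. Choose $f_{i,r}$ supported on $\mathcal B_i(r)$ such that
$$\bar L^Tf_{i,r}=\delta_i-\mu_{i,r}.$$

*Step 4 (feedback).* With $\tau=2N_i$, apply $u_i(k)=-K\eta_i(k)$, where
$$\begin{aligned}\eta_i(k)={}&A^\tau\big[\langle f_{i,\tau},\hat x(k-\tau)\rangle+q(k-\tau)\big]\\&+\sum_{r=0}^{\tau-1}A^r\big[Bu_i(k-1-r)+H\langle f_{i,r},\epsilon(k-r)\rangle\big].\end{aligned}\tag{8}$$

---

The protocol can be run through $\hat\zeta_i$ alone. Let $\xi_j$ have one block per label, with only block $j$ nonzero, and let that block hold the number $1$ followed by the records. Block $j$ of $\hat\zeta_i$ then reveals both $\bar\ell_{ij}$ and those records.

The protocol is also causal. A record produced by $j$ at time $t$ reaches $i$ at time $t+\operatorname{dist}(j,i)$, and $q(t)$ arrives by time $t+2N_i$. By time $N_i-1$, agent $i$ has the rows of all its ancestors. It recognizes this because those rows mention no further label. Before then, (8) does not depend on $\tau$ and uses only gains with $r\le k$, whose rows have already arrived. Each agent stores $O(N^2)$ records and gains.

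**Theorem 1.** *Consider the MAS (1), (2) under Assumption 1, in case (R) or (S). For all initial states, the minimum of (3) over admissible protocols is*
$$\boxed{\ \mathcal J^*=\sum_{r=0}^{N-1}(\kappa_{r-1}-\kappa_r)\,J(r).\ }\tag{9}$$

1. *In case (R), Protocol 1 attains (9). It minimizes all the individual costs simultaneously, with*
$$\mathcal J_i^*=J(0)+\sum_{r\ge0}\frac{J(r+1)-J(r)}{V_i(r)}.\tag{10}$$
2. *In case (S), Protocol 1 attains (9) on every strongly connected graph.*
3. *Without noise, Protocol 1 gives $(M\otimes I)e(k)\to0$ and $u(k)\to0$ exponentially, on every graph of either case.*

Formula (10) says that agent $i$ performs exactly like an isolated agent whose measurement delay is drawn once and exceeds $r$ with probability $1/V_i(r)$.

The lower bound rests on the next lemma. Its first two steps are the classical arguments of [12] and [13].

**Lemma 2.** *Let $M$ be any orthogonal projector, with $\kappa_r$ defined by (5). Every admissible protocol satisfies*
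$$\liminf_{k\to\infty}\mathbb E\|u(k)+(I\otimes K)e(k)\|^2_{M\otimes\tilde R}\ \ge\ \operatorname{tr}M\operatorname{tr}\Gamma\Sigma_0+N\sum_{r=0}^{N-1}\kappa_r\big(J(r+1)-J(r)\big).\tag{11}$$

*Proof of Lemma 2.* Let $e^0$ and $\zeta^0$ be the responses to the noise alone, with zero inputs and zero initial states. Let $\mathcal F_i(k)$ be generated by the seed and by the $\zeta_j^0(t)$ with $t+\operatorname{dist}(j,i)\le k$.

*Inputs carry no additional information.* We show by induction on $k$ that $u_i(k)$ is $\mathcal F_i(k)$-measurable. Let $t+\operatorname{dist}(j,i)\le k$. The difference $\zeta_j(t)-\zeta_j^0(t)$ is an affine function of the $u_l(s)$ with $s\le t-1$ and $\operatorname{dist}(l,j)\le1$. For these, $s+\operatorname{dist}(l,i)\le k$, and hence $\mathcal F_l(s)\subset\mathcal F_i(k)$. This proves the claim. Consequently
$$u_i(k)+Ke_i(k)=v_i+Ke_i^0(k)$$
with $v_i$ measurable with respect to $\mathcal F_i(k)$.

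*Reduction to linear functions.* Apply the time-varying Kalman filter [17] to $e_j^0$ with output $Ce_j^0$. Its normalized innovations $\theta_j(t)$, $t\ge1$, are independent standard Gaussian vectors, and
$$e_j^0(k)=\tilde e_j^0(k)+\sum_{r=0}^{k-1}A^rG_{k-r}\theta_j(k-r).$$
The matrices $G_t$ do not depend on $j$, and $G_tG_t^T\to\Omega$. The errors $\tilde e_j^0(k)$ are independent of each other and of all innovations up to time $k$. Their covariance tends to $\Sigma_0$.

Because all agents have the same filter, $\zeta_j^0(t)$ is a linear function of the vectors $\sum_l\bar\ell_{jl}\theta_l(s)$, $s\le t$. Thus $v_i$ is a function of the seed and of the variables
$$\langle g,\theta(k-r)\rangle,\qquad g\in\mathcal S_i(r),\quad 0\le r<k.$$
Let $\mathcal L_i$ be the linear span of their components, and let $\mathcal L\supset\mathcal L_i$ be the span of all noise components before time $k$.

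Project each component of $v_i+Ke_i^0(k)$ onto $\mathcal L$ in $L^2$. This does not increase the expectation in (11) and leaves $e^0$ unchanged. An element of $\mathcal L$ orthogonal to $\mathcal L_i$ has mean zero and is independent of $v_i$. The projection of $v_i$ therefore has its components in $\mathcal L_i$, and we may assume this of $v_i$ itself.

*Separation of agent and graph.* The expectation now splits into orthogonal contributions. That of $\tilde e^0(k)$ tends to $\operatorname{tr}M\operatorname{tr}\Gamma\Sigma_0$.

Fix $r$ and component indices $\alpha,\beta$. Consider the $N\times N$ matrix that maps the $\beta$-th components of the $\theta_j(k-r)$ to the $\alpha$-th components of the $\tilde R^{1/2}(v_i+Ke_i^0(k))$. It has the form $\gamma I+Z$. Here $\gamma$ is the $(\alpha,\beta)$ entry of $\tilde R^{1/2}KA^rG_{k-r}$, and row $i$ of $Z$ lies in $\mathcal S_i(r)$. By (5), its contribution is
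$$\|M(\gamma I+Z)\|_F^2\ge\gamma^2N\kappa_r.$$
The sum of $\gamma^2$ over $\alpha,\beta$ tends to $\operatorname{tr}\Gamma A^r\Omega(A^r)^T$ as $k\to\infty$. Summing over $r<N$ and using (4) gives (11). ∎

*Proof of Theorem 1.* **Lower bound.** Put $\Phi(k)=\mathbb E\|e(k)\|^2_{M\otimes X}$. Completing the square at time $k$ gives
$$\begin{aligned}\mathbb E\big(\|e\|^2_{M\otimes Q}+\|u\|^2_{M\otimes R}\big)={}&\operatorname{tr}M\operatorname{tr}XW+\mathbb E\|u+(I\otimes K)e\|^2_{M\otimes\tilde R}\\&+\Phi(k)-\Phi(k+1).\end{aligned}\tag{12}$$
If $\mathcal J<\infty$, the time averages of $\Phi$ are bounded, because $Q>0$. Hence $\Phi(T)/T\to0$ along a subsequence. Averaging (12) along this subsequence and applying Lemma 2 yields
$$\mathcal J\ge\kappa_{-1}J(0)+\sum_{r=0}^{N-1}\kappa_r\big(J(r+1)-J(r)\big).\tag{13}$$
Since $\kappa_{N-1}=0$, summation by parts turns the right side into (9). In case (R), the choice $M=\delta_i\delta_i^T$ shows in the same way that (10) bounds $\mathcal J_i$ from below.

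**The closed loop.** For the analysis only, introduce the filters that the agents would run if they had absolute measurements:
$$\begin{aligned}z_i(k)&=Az_i(k-1)+Bu_i(k-1)+H\nu_i(k),\\ \nu_i(k)&=C\big[e_i(k)-Az_i(k-1)-Bu_i(k-1)\big].\end{aligned}$$
Comparison with (7) gives $\hat x=(\bar L\otimes I)z$ and $\epsilon=(\bar L\otimes I)\nu$. For $k\ge1$, the errors $\tilde e_i=e_i-z_i$ obey
$$\tilde e_i(k)=(I-HC)\big[A\tilde e_i(k-1)+w_i(k-1)\big],\qquad \nu_i(k)=C\big[A\tilde e_i(k-1)+w_i(k-1)\big].$$
These systems are stable, mutually independent and unaffected by the inputs. In steady state they are the error and innovation of the Kalman filter. Thus $\tilde e_i$ has covariance $\Sigma_0$, the process $H\nu_i$ is white with covariance $\Omega$, and $\tilde e_i(k)$ is uncorrelated with $\nu_i(t)$ for $t\le k$.

The signal $c=\langle\pi,z\rangle-q$ vanishes in case (R). In both cases it satisfies
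$$c(k)=Ac(k-1)+H\langle\pi,\nu(k)\rangle.$$
By Lemma 1, $\mu_{i,r}=\pi$ for $r\ge N_i$. The first bracket in (8) therefore equals $z_i(k-\tau)-c(k-\tau)$. Also $\langle f_{i,r},\epsilon\rangle=\nu_i-\langle\mu_{i,r},\nu\rangle$.

Iterate the equation for $z_i$ over $\tau$ steps and subtract (8). For $k\ge N$ this gives
$$\begin{aligned}z_i(k)-\eta_i(k)&=A^\tau c(k-\tau)+\sum_{r<\tau}A^rH\langle\mu_{i,r},\nu(k-r)\rangle\\&=c(k)+\sum_{r<N}A^rH\langle\mu_{i,r}-\pi,\nu(k-r)\rangle.\end{aligned}\tag{14}$$

**The cost.** We have $u_i+Ke_i=K(\tilde e_i+z_i-\eta_i)$. The terms in $c$ and $\pi$ are zero in case (R), and are annihilated by $M$ in case (S). Since
$$e_i(k+1)=(A-BK)e_i(k)+B\big(u_i(k)+Ke_i(k)\big)+w_i(k),\tag{15}$$
the function $\Phi$ is bounded. Let $E_r$ be the matrix with rows $\mu_{i,r}$. Then (12) and (14) give
$$\mathcal J=\kappa_{-1}J(0)+\frac1N\sum_{r<N}\|ME_r\|_F^2\,\big(J(r+1)-J(r)\big).$$

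In case (R), $\|\mu_{i,r}\|^2=1/V_i(r)$, and the computation also holds for $M=\delta_i\delta_i^T$. This proves item 1.

In case (S) with a strongly connected graph, $\mathcal R$ contains every node. Hence $\|ME_r\|_F^2\le\sum_i\|\mu_{i,r}-\pi_r\|^2=N\kappa_r$, which proves item 2.

For the remaining graphs of case (S), give the graph to all agents and take $\tau=2N$. For $r<N$, let $\pi_r$ minimize (6) for the whole graph. The same computation shows that this admissible protocol attains (9).

**The noise-free case.** Here $\tilde e$ and $\nu$ decay exponentially, so (14) and (15) give exponential decay of $(M\otimes I)e$. In case (S), averaging (14) with weights $\pi$ shows that $q-\langle\pi,\eta\rangle$ decays. So $q(k)-(A-BK)q(k-1)$ decays, and hence $q$ does. In both cases, (14) shows that $\eta_i$ differs from $z_i-\langle\pi,z\rangle+q$ by a decaying term. This proves item 3. ∎

**Remark 1.** The result does not rely on exact initialization, even for unstable $A$. With arbitrary initial signal values, $\hat x-(\bar L\otimes I)z$ evolves with the stable matrix $I\otimes(I-HC)A$. Then (14) acquires only an exponentially decaying term.

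**Remark 2.** In case (R), discovering the graph causes no transient loss either. Suppose the $e_i(0)$ are zero-mean Gaussian with covariance $P$, independent of each other and of the noise. The Kalman filter is then stationary from time $0$. Both (14) and the bound in Lemma 2 hold at each $k\ge0$, with sums restricted to $r\le k$. By (12), Protocol 1 minimizes each agent's cost on every finite horizon with terminal weight $X$.

## 3 Accuracy Independent of the Network Size

Throughout this section, Assumption 1 holds. The family $\mathbb F$ consists either of networks of case (R) or of strongly connected networks of case (S).

**Problem 2.** The **scalable synchronization problem with uniform accuracy** on $\mathbb F$ is to find, if possible, a scale-free protocol whose cost (3) is bounded over $\mathbb F$.

**Theorem 2.** *There are constants $c_1,c_2>0$, depending only on $(A,B,C,W,Q,R)$, such that every network of case (R) or (S) satisfies*
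$$c_1\Big(1+\sum_{r\ge0}\kappa_r\|A^r\|^2\Big)\le\mathcal J^*\le c_2\Big(1+\sum_{r\ge0}\kappa_r\|A^r\|^2\Big).\tag{16}$$
*Problem 2 is solvable if and only if*
$$\sup_{\mathbb F}\sum_{r\ge0}\kappa_r\|A^r\|^2<\infty.$$
*If the condition holds, Protocol 1 solves the problem. If it fails, even admissible protocols tailored to each graph have unbounded cost.*

*Proof of Theorem 2.* Put $s(r)=1+\sum_{t<r}\|A^t\|^2$. By (4), $J(r)$ is at most a constant times $s(r)$. Conversely, $J(r)\ge\operatorname{tr}XW>0$. The identity $\Gamma=A^TXA+Q-X$ also gives
$$J(r)=\operatorname{tr}Q\Sigma_r+\operatorname{tr}X(\Sigma_{r+1}-\Sigma_r)\ge\sum_{t<r}\operatorname{tr}QA^tW(A^t)^T.$$
Since $Q,W>0$, the quantities $J(r)$ and $s(r)$ are comparable. Moreover,
$$\sum_{r\ge0}(\kappa_{r-1}-\kappa_r)s(r)=\kappa_{-1}+\sum_{r\ge0}\kappa_r\|A^r\|^2,\qquad \tfrac12\le\kappa_{-1}\le1.$$
This proves (16). The remaining claims follow from Theorem 1. ∎

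### 3.1 Regulated state synchronization

We first determine what can be guaranteed when nothing is known about the graph. Let $n_J$ be the size of the largest Jordan block of $A$ among eigenvalues of modulus $\rho(A)$.

**Theorem 3.** *Over all root sets, all weighted graphs in $\mathbb G^N_{\mathscr C}$ and all agents,*
$$\max\mathcal J_i^*=J(0)+\sum_{r=0}^{N-2}\frac{J(r+1)-J(r)}{r+2}.\tag{17}$$
*The maximum is attained by the last agent of the directed chain with $\mathscr C=\{1\}$. As $N\to\infty$, it has the following order.*

| Agent | Order of (17) |
|---|---|
| $\rho(A)<1$ | $1$ |
| $\rho(A)=1$, $n_J=1$ | $\log N$ |
| $\rho(A)=1$, $n_J\ge2$ | $N^{2n_J-2}$ |
| $\rho(A)>1$ | $N^{2n_J-3}\rho(A)^{2N}$ |

*Proof of Theorem 3.* Lemma 1 gives $V_i(r)=\infty$ for $r\ge N-1$. We claim that $V_i(r)\ge r+2$ always holds.

Let $h$ be feasible in Definition 2. Let $\mathcal U$ be the set of nodes that have a path to $i$ along which $h\ge1$. Suppose $\mathcal U\subset\mathcal B_i(r)$, and let $j$ maximize $h$ on $\mathcal U$. Every in-neighbor $l$ of $j$ has $h_l\le h_j$, because either $l\in\mathcal U$ or $h_l<1$. The equation
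$$\sum_la_{jl}(h_j-h_l)+\iota_jh_j=0$$
then forces $\iota_j=0$ and makes every in-neighbor a maximizer in $\mathcal U$. Repeating the argument, no ancestor of $j$ lies in $\mathscr C$, which is a contradiction. Hence $h\ge1$ on a path with at least $r+2$ nodes, and the claim follows.

On the chain $1\to\dots\to N$, for $r\le N-2$, the indicator of the last $r+2$ nodes is feasible for $i=N$. So $V_N(r)=r+2$, and (10) gives (17).

As in Theorem 2, (17) is comparable to $1+\sum_{r\le N-2}\|A^r\|^2/(r+2)$. The table follows because $\|A^r\|$ has order $r^{n_J-1}\rho(A)^r$ when $\rho(A)>0$. ∎

The eigenvalue condition $\rho(A)\le1$ of [1] is thus exactly the condition for the optimal worst-case cost to be polynomial in $N$. The bound does not depend on the edge weights.

### 3.2 State synchronization of exponentially unstable agents

We now consider case (S) and ask which large networks can carry agents with $\rho(A)>1$.

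**Theorem 4.** *Let $\Delta\ge2$ be an integer. Consider families of strongly connected graphs of unbounded size, with at most $\Delta$ incoming and $\Delta$ outgoing edges per node. Problem 2 is solvable on some such family if and only if*
$$\rho(A)<\sqrt\Delta.$$
*For undirected graphs with at most $\Delta\ge3$ neighbors per node, the corresponding condition is $\rho(A)<\sqrt{\Delta-1}$.*

The next lemma reduces case (S) to harmonic volumes. Put
$$\bar\kappa_r=\frac1N\sum_i\Big(\frac1{V_i(r)}-\frac1N\Big).$$

**Lemma 3.** *In case (S), the following hold.*

1. *$\kappa_r\le\bar\kappa_r\le\frac1N\|E-\mathbf 1\mathbf 1^T/N\|_F^2$ for every $E$ feasible in (5).*
2. *Let $\mathbb F$ have unbounded size and at most $\Delta$ outgoing edges per node. Suppose that, for each $r$, all sufficiently large graphs in $\mathbb F$ satisfy $V_i(r)\le v(r)$ for every $i$. If Problem 2 is solvable on $\mathbb F$, then $\sum_r\|A^r\|^2/v(r)<\infty$.*

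*Proof of Lemma 3.* Every $\mu\in\delta_i+\mathcal S_i(r)$ has coordinate sum one, so $\|\mu-\mathbf 1/N\|^2=\|\mu\|^2-1/N$. Item 1 follows from Lemma 1 with $p=\mathbf 1/N$.

For item 2, row $i$ of a feasible $E$ is supported on $\mathcal B_i(r+1)$. Each column therefore has at most $\beta=(\Delta+1)^{r+1}$ nonzero entries. For $N\ge\beta$ large enough, the Cauchy–Schwarz inequality gives
$$\|ME\|_F^2=\|E\|_F^2-\frac1N\|E^T\mathbf 1\|^2\ge\Big(1-\frac\beta N\Big)\|E\|_F^2\ge\Big(1-\frac\beta N\Big)\frac N{v(r)}.$$
Hence $\liminf\kappa_r\ge1/v(r)$ as $N\to\infty$. Apply Theorem 2 and Fatou's lemma. ∎

*Proof of Theorem 4.* The indicator of $\mathcal B_i(r+1)$ is feasible in Definition 2. So $V_i(r)\le2\Delta^{r+1}$ for directed graphs, and $V_i(r)\le3(\Delta-1)^{r+1}$ for undirected graphs. Since $\|A^r\|\ge\rho(A)^r$, Lemma 3 gives necessity.

For sufficiency, take unit weights and put $D=I-L/\Delta$. If $p$ is a polynomial of degree at most $r+1$ with $p(1)=1$, then $p(D)=I-FL$, where $F$ is a polynomial in $D$ of degree at most $r$. Thus $p(D)$ is feasible in (5).

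In the directed case, use the de Bruijn graphs. The nodes are the words of length $d$ over $\Delta$ letters. The in-neighbors of a word are obtained by dropping its first letter and appending any letter. Loops are deleted, which does not change $L$. Each row of $D^{r+1}$ is uniform on $\min(\Delta^{r+1},N)$ nodes, so $\bar\kappa_r\le\Delta^{-r-1}$.

In the undirected case, we use the following result of [18]. For each $\Delta\ge3$, there are arbitrarily large connected bipartite $\Delta$-regular graphs whose adjacency eigenvalues, other than $\pm\Delta$, have modulus at most $2\sqrt{\Delta-1}$. Let $\sigma=2\sqrt{\Delta-1}/\Delta$, let $T_r$ be the Chebyshev polynomial, and take
$$p(x)=\frac{1+x}2\,\frac{T_r(x/\sigma)}{T_r(1/\sigma)}.$$
Since $T_r(1/\sigma)\ge\frac12(\Delta-1)^{r/2}$, we get $\bar\kappa_r\le4(\Delta-1)^{-r}$. In both cases Theorem 2 completes the proof. ∎

The graphs just used have a uniform spectral gap. The last theorem shows that such a gap is unnecessary, and that rapid growth of balls is insufficient.

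For $d\ge3$, the *wrapped butterfly* $\mathcal W_d$ has nodes $(\omega,t)\in\{0,1\}^{\mathbb Z_d}\times\mathbb Z_d$. We call $t$ the level. An undirected edge of weight one joins $(\omega,t)$ and $(\omega',t+1)$ whenever $\omega$ and $\omega'$ agree outside bit $t$.

Let $\mathcal W_d'$ be the Cartesian product of $\mathcal W_d$ with a cycle of length $d$. Both graphs are vertex-transitive and have diameter at most $2d$. Their degrees are $4$ and $6$. In both, a ball of radius $r\le2d$ has at least $2^{\min(r,d)}\ge2^{r/2}$ nodes.

**Theorem 5.**

1. *On $\{\mathcal W_d\}$, Problem 2 is solvable if $\rho(A)<2^{1/4}$, and unsolvable if $\rho(A)>2^{1/4}$.*
2. *On $\{\mathcal W_d'\}$, Problem 2 is unsolvable whenever $\rho(A)>1$.*

*Proof of Theorem 5.* By transitivity it suffices to consider $V(r)=V_o(r)$ at $o=(0,0)$. On $\mathcal W_d$, the matrix $D=I-L/4$ describes the simple random walk. Its level moves by $\pm1$, and each move between $t$ and $t+1$ replaces bit $t$ by a uniform random bit.

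**Solvability in item 1.** Let $r<2d$ and $s=\lfloor r/2\rfloor+1\le d$. Start the walk at $o$, lift its level to $\mathbb Z$, and stop when the interval of visited levels first has length $s$.

Each node visited before stopping can be reached from $o$ by sweeping an interval of length at most $s-1$. This takes at most $2(s-1)\le r$ steps. By optional stopping, every feasible $h$ therefore satisfies $1=h_o=\langle\mu,h\rangle$, where $\mu$ is the law of the stopped walk.

Given the path of levels, the stopped position is uniform on $2^s$ nodes. Hence $\|\mu\|^2\le2^{-s}$, and the Cauchy–Schwarz inequality gives $V(r)\ge2^s$. For $r\ge2d$, every feasible $h$ is constant, so $V(r)=N$. Thus
$$\bar\kappa_r\le2^{-\lfloor r/2\rfloor-1}\qquad\text{for all }r\ge0\text{ and all }d.\tag{18}$$
Theorem 2 gives solvability for $\rho(A)<2^{1/4}$.

**Unsolvability in item 1.** Fix $r$. We construct a finitely supported feasible $h$ on the infinite graph with $\mathbb Z$ in place of $\mathbb Z_d$ and finitely many nonzero bits. It then transfers to $\mathcal W_d$ for all large $d$.

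A *triple* is $(a,b,t)\in\mathbb Z^3$ with $a\le0\le b$ and $a\le t\le b$. Let $\mathcal X(a,b,t)$ be the set of the $2^{b-a}$ nodes at level $t$ whose bits vanish outside $\{a,\dots,b-1\}$. We take this set to be empty when $(a,b,t)$ is not a triple.

The *type* of a node is the triple with the smallest interval $[a,b]$ whose set contains the node. Each type contains at least $2^{b-a-2}$ nodes, and its indicator is
$$1_{\mathcal X(a,b,t)}-1_{\mathcal X(a+1,b,t)}-1_{\mathcal X(a,b-1,t)}+1_{\mathcal X(a+1,b-1,t)}.\tag{19}$$
A path from $o$ to a node of this type must visit levels $a$ and $b$. So every type that meets $\mathcal B_o(r)$ satisfies
$$2(b-a)-|t|\le r.\tag{20}$$

One step of the walk sends the uniform law on $\mathcal X(a,b,t)$ to the average of the uniform laws for the two triples
$$\big(a,\max(b,t+1),t+1\big)\qquad\text{and}\qquad\big(\min(a,t-1),b,t-1\big).\tag{21}$$
Since $D$ is symmetric, (19) and (21) show that $D$ preserves the class of finitely supported functions that are constant on types.

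Put $s=\lceil r/2\rceil+1$ and define
$$g(a,b,t)=\begin{cases}1,&b-a<s,\\ b+1-t,&b-a=s,\ t>0,\\ t-a+1,&b-a=s,\ t\le0,\\ 0,&b-a>s.\end{cases}$$
Let $h$ be the function, constant on types, whose mean over each $\mathcal X(a,b,t)$ is $g(a,b,t)$. These conditions are triangular, so they determine $h$. We have $h_o=1$. By (19), $|h|\le9(s+1)$, and $h$ vanishes on types with $b-a>s+2$.

At every triple satisfying (20), $g$ equals the average of its values at the two triples (21):

- If $b-a<s$, all three values are $1$.
- If $b-a>s$, all three values are $0$.
- If $b-a=s$, then (20) forces $|t|\ge2$. For $t\ge2$, the value $b+1-t$ is the average of $b-t$ and $b+2-t$, including when $t=b$. The case $t\le-2$ is symmetric.

Thus $h-Dh$ has mean zero over each $\mathcal X(a,b,t)$ satisfying (20). Condition (20) is preserved when $[a,b]$ shrinks, and $h-Dh$ is constant on types. By (19), it vanishes on $\mathcal B_o(r)$. So $h$ is feasible.

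The support of $h$ has at most $(s+3)^22^{s+2}$ nodes. Therefore, for large $d$,
$$V(r)\le81(s+3)^42^{s+2}=O\big((r+1)^42^{r/2}\big).$$
Lemma 3 now excludes $\rho(A)>2^{1/4}$.

**Item 2.** We use a finitely supported eigenfunction of the kind known for lamplighter graphs [19]. Fix $l\ge2$ and let $d$ be large. Put
$$\phi(\omega,t)=(-1)^{\omega_{-l}+\omega_{l-1}}\cos\frac{\pi t}{2l}$$
on the sets $\mathcal X(-l,l,t)$, $|t|\le l$, and put $\phi=0$ elsewhere. Here $\pi$ denotes the usual constant.

For $|t|<l$, the sum of $\phi$ over the four neighbors is $4\cos(\pi/2l)\,\phi$. At levels $\pm l$, the function vanishes and the two inner neighbors have opposite signs. Hence $L\phi=\lambda\phi$ on $\mathcal W_d$, with $\lambda=4-4\cos(\pi/2l)$.

Choose $\gamma>0$ with $2\cosh\gamma-2=\lambda$, and let $t'$ be the cycle coordinate of $\mathcal W_d'$. The function equal to $\phi(\omega,t)\cosh(\gamma t')$ for $|t'|\le r+1$, and to zero elsewhere, is feasible for $V(r)$. So $V(r)\le c_le^{2\gamma r}$ for large $d$, with $c_l$ independent of $r$.

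By Lemma 3, solvability requires $\rho(A)<e^\gamma$. Since $\gamma\to0$ as $l\to\infty$, it requires $\rho(A)\le1$. ∎

We leave the boundary case $\rho(A)=2^{1/4}$ open.

**Remark 3.** The Laplacian of $\mathcal W_d$ has the eigenvalue $4-4\cos(2\pi/d)$, which tends to zero. For a fixed linear protocol of the form used in [1], the closed-loop matrix of this mode tends to a block triangular matrix with $A$ on its diagonal. When $1<\rho(A)<2^{1/4}$, every such protocol therefore fails to synchronize large butterflies, while Protocol 1 has bounded cost on all of them.

**Remark 4.** In case (S), the cost does not penalize the input common to all agents. The positive results above do not depend on this. They bound $\bar\kappa_r$, so they remain valid when Protocol 1 is run with $\pi_r=\mathbf 1/N$ for all $r$. With $\mu_{i,-1}=\delta_i$, equation (14) gives, for $k>N$,
$$\eta_i(k)=(A-BK)\eta_i(k-1)+\sum_{r\ge0}A^rH\langle\mu_{i,r-1}-\mu_{i,r},\nu(k-r)\rangle.$$
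The steady-state variance of the full input, averaged over the agents, is then at most a constant times $1+\sum_r\bar\kappa_r\|A^r\|^2$.

## 4 Numerical Example

Consider the scalar agents $x_i(k+1)=\alpha x_i(k)+u_i(k)+w_i(k)$ with $C=Q=W=1$ and $R=0$. Then $K=\alpha$, $H=1$ and $J(r)=\sum_{s=0}^r\alpha^{2s}$. The values below are evaluations of the preceding formulas.

- *Case I: directed chain, $\alpha=1$.* Under Protocol 1, the last agent obeys, for large $k$,
$$e_N(k+1)=\sum_{s=0}^{N-1}\frac1{s+1}\sum_{j=N-s}^Nw_j(k-s).$$
Its variance is $1+\frac12+\dots+\frac1N$, which is about $7.49$ for $N=1000$. With unit weights, the rule $u_i=-\zeta_i$ gives variance $1000$.

- *Case II: directed chain, $\alpha=1.1$.* The optimal cost of the last agent is $\sum_{s<N}1.21^s/(s+1)$. For $N=100$, no admissible protocol brings it below $10^6$.

- *Case III: butterfly networks, $\alpha=1.1$.* By (9) and (18), the mean-square disagreement under Protocol 1 satisfies
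$$\mathcal J\le1+\frac{\alpha^2(1+\alpha^2)}{2-\alpha^4}<6$$
on $\mathcal W_d$ for every $d$. On $\{\mathcal W_d'\}$, the optimal cost for the same agents is unbounded.
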